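# A Counting Proof That Bags Reduce Label Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the theorem of Sabato, Srebro and Tishby that bounds the number of labels needed to learn a classifier when each label is the OR of a bag of examples. We give a short proof whose only external ingredient is Sauer's lemma. The VC generalization bound and its double-sampling proof are replaced by one use of linearity of expectation. The same argument removes the VC-dimension of bags from the result, so the saving in labels follows without estimating that dimension. For positive rate $\alpha$ and target error $\epsilon$, we obtain a reduction factor of $e(\alpha+\epsilon/2)$, improving on the earlier factor of order $\alpha\log(1/\alpha)$.

## 1 Introduction

Suppose that a laboratory wants to learn which compounds trigger a rare reaction, and that testing a mixture costs as much as testing one compound. Or suppose that an annotator can tell at a glance whether a page of thumbnails shows a face anywhere. In both cases one label can be bought for a whole *bag* of examples, and it reveals whether the bag contains a positive example. The learner pays for labels, and is judged on single examples.

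Labels of this kind are studied in Multi-Instance Learning (Dietterich et al., 1997; Blum and Kalai, 1998). Sabato, Srebro and Tishby (2010), henceforth SST, showed that a learner who assembles its own bags can save labels when positive examples are rare. Their analysis converts the error on examples into an error on bags, applies the realizable VC bound to bags, and compares the resulting sample sizes. To conclude that there is a saving, it then bounds the VC-dimension of bags, using an inequality of Sabato and Tishby (2009) and the Lambert function. Sabato and Tishby (2012, Theorem 6) give a more explicit dimension bound, and show that the dimension can indeed grow logarithmically with the bag size. We know of no other proof of the SST theorem.

Most of the work in that proof is inside the VC bound (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Besides Sauer's lemma, its standard proof needs a second sample, a binomial tail estimate, a random permutation of the two samples, and a union bound. Sharper versions also use a second sample (Komlós et al., 1992; Leboeuf et al., 2021).

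We replace these four steps by a single observation: if a bad hypothesis is likely to fit the sample, then the sample must have many labelings on average. The closest argument we know is the factorial ghost identity of Hanneke and Kontorovich (2026, Lemma 4.3). It expresses the $k$th moment of the error through the number of misclassified $k$-subsets of a sample enlarged by $k$ points. Related moment arguments appear in Campi and Garatti (2008) and Rawal and Zhivotovskiy (2026). We share with these works the device of asking several independent points to fall in one set. Here we sum over all subsets of the training sample itself, so there are no extra points and no moment to choose. We have not seen the resulting inequality (Lemma 1) stated elsewhere.

After fixing the setting (Section 2), we prove the SST theorem with its original constants, and then remove the dimension of bags from it (Section 3.1). We then choose a bag size (Section 3.2) and compute the saving (Section 3.3).

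## 2 Problem Setting

Let $D$ be a distribution on $\mathcal X$, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $1\le d<\infty$, and let $c\in\mathcal H$ be the target. Write $\mathrm{err}(h)=\mathbb P_{X\sim D}[h(X)\ne c(X)]$. All events below are assumed measurable. As in SST, the hypotheses share a positive rate $\alpha\in(0,1)$:
$$\mathbb P[h(X)=1]=\alpha\qquad\text{for all }h\in\mathcal H. \tag{1}$$
Hence false positives and false negatives each have probability $\mathrm{err}(h)/2$, and no error exceeds $2\min\{\alpha,1-\alpha\}$. Fix $0<\epsilon\le 2\min\{\alpha,1-\alpha\}$ and $0<\delta<1$.

A hypothesis $h$ labels a bag of size $r$ by $\overline h(x^1,\dots,x^r)=\max_j h(x^j)$. Let $d_r$ be the VC-dimension of $\overline{\mathcal H}=\{\overline h:h\in\mathcal H\}$, and let $\Pi(m)$ be the largest number of labelings that $\overline{\mathcal H}$ induces on $m$ bags. Bags that repeat one example show that $d_r\ge d$.

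The learner draws $m$ independent bags from $D^r$, receives their labels under $\overline c$, and returns any $\hat h\in\mathcal H$ with the fewest mistakes on them. Since $c\in\mathcal H$, it makes none. Put $F=\mathbb P[\mathrm{err}(\hat h)>\epsilon]$. We say that $m$ bags *suffice* if $F\le\delta$.

Following SST, define
$$\kappa=2\big((1-\alpha)^r-(1-\alpha-\epsilon/2)^r\big).$$
We have $0<\kappa\le1$, since convexity gives $\kappa\le(1-\alpha+\epsilon/2)^r-(1-\alpha-\epsilon/2)^r$.

The sample size $\tilde m_r$ of SST is the value of $m$, before rounding, at which their VC bound
$$\phi(m/d_r),\qquad\text{where }\ \phi(v)=\frac2v\log\frac{4ev}{\delta},$$
falls to $\kappa$. Our proofs hold whether $\log$ is binary or natural. On $[1,\infty)$ the function $\phi$ decreases strictly from a value above $1$ to $0$. Its inverse $g$ is therefore strictly decreasing on $(0,1]$, and
$$\tilde m_r=d_r\,g(\kappa),\qquad \tilde m_1=d\,g(\epsilon),\qquad t\,g(t)=2\log\frac{4e\,g(t)}{\delta}. \tag{2}$$

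We quote one result.

**Sauer's lemma** (Sauer, 1972). *A class of VC-dimension $k\ge1$ induces at most $\sum_{i\le k}\binom ni$ labelings on $n$ points. For $n\ge k$ this sum is at most $(en/k)^k$.*

The labels of $m$ bags are determined by the labels of their $rm$ examples, as observed by Sabato and Tishby (2012, Lemma 5). So Sauer's lemma bounds $\Pi$ in two ways:
$$\Pi(m)\le(erm/d)^d\ \text{ if } rm\ge d,\qquad \Pi(m)\le(em/d_r)^{d_r}\ \text{ if } m\ge d_r. \tag{3}$$
The first bound shows in particular that $d_r$ is finite.

## 3 Theoretical Analysis

We first bound the failure probability in terms of $\Pi(m)$. The two bounds in Eq. (3) then give the SST theorem and its strengthening.

### 3.1 The Sample Complexity of Learning From Bags

The *trace* of a set $R$ on a sample $Z_1,\dots,Z_m$ is the set of indices $\{i:Z_i\in R\}$.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent with law $\mu$, and let $\mathcal R$ be a family of sets, each of $\mu$-measure at least $p$. Let $f$ be the probability that some set in $\mathcal R$ contains no $Z_i$, and let $T$ be the number of distinct traces of sets in $\mathcal R$. Then $f\,(1+p)^m\le\mathbb E[T]$.*

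*Proof.* Fix $I\subseteq\{1,\dots,m\}$, and reveal the points with indices outside $I$. With probability at least $f$, some $R\in\mathcal R$ contains none of them. In that case fix such an $R$. The remaining points all fall in $R$ with probability at least $p^{|I|}$, and then $I$ is a trace. Summing over $I$ gives
$$\mathbb E[T]=\sum_I\mathbb P[I\text{ is a trace}]\ \ge\ \sum_I f\,p^{|I|}=f\,(1+p)^m.\qquad\square$$

We apply the lemma to the sets of bags on which bad hypotheses err. The computation of their measure is the one in SST's Theorem 1.

**Theorem 1.** *For every bag size $r$ and sample size $m$, we have $F\le\Pi(m)\,(1+\kappa)^{-m}$.*

*Proof.* Let $\mathrm{err}(h)>\epsilon$. By Eq. (1), each of $\overline h$ and $\overline c$ vanishes on a random bag with probability $(1-\alpha)^r$, and both vanish with probability $(1-\alpha-\mathrm{err}(h)/2)^r$. So the set $\{\overline h\ne\overline c\}$ has measure at least $\kappa$. These sets have at most $\Pi(m)$ traces, and if $\mathrm{err}(\hat h)>\epsilon$ then one of them contains no training bag. Apply Lemma 1. $\square$

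The main result of SST follows. Part (a) is their learning guarantee (their Corollary 1), and part (b) is their Theorem 2.

**Theorem 2.** *(a) Any $m\ge\tilde m_r$ bags suffice. (b) The inequality*
$$\frac{\tilde m_r}{\tilde m_1}\le\frac\epsilon\kappa\cdot\frac{d_r}d \tag{4}$$
*holds if and only if $\kappa\ge\epsilon$.*

*Proof.* (a) Put $v=m/d_r$. Then $\phi(v)\le\kappa$, so $e^{\kappa v/2}\ge4ev/\delta$. Since $1+\kappa\ge e^{\kappa/2}$, Theorem 1 and Eq. (3) give $F\le(ev\,e^{-\kappa v/2})^{d_r}\le\delta$.

(b) By Eq. (2), inequality (4) says that $\kappa g(\kappa)\le\epsilon g(\epsilon)$. Also by Eq. (2), $t\,g(t)$ is strictly decreasing because $g$ is. $\square$

SST state Eq. (4) without the condition $\kappa\ge\epsilon$, but their proof uses it: the last inequality in their calculation needs the right side of Eq. (4) to be at most $1$. Part (b) shows that the condition cannot be dropped. Rounding does not change this, since $\kappa g(\kappa)\to\infty$ as $r\to\infty$.

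This completes the proof of the SST theorem. To obtain a saving from Eq. (4), one would still have to control $d_r$. Using the other bound in Eq. (3) avoids that step and gives a stronger guarantee.

**Theorem 3.** *For every bag size $r$, any $m\ge(\epsilon/\kappa)\,\tilde m_1$ bags suffice.*

Since $d_r\ge d$, the number of bags promised by Eq. (4) therefore suffices for every $r$, even when $\kappa<\epsilon$. The argument below covers all bag sizes with $\kappa\ge\epsilon$, which are the only ones for which the theorem gives a saving. A remaining case, not needed elsewhere, is treated in Appendix A.

*Proof.* Put $u=g(\epsilon)$, $s=\epsilon u/2$ and $y=r\epsilon/\kappa$. By Eq. (2),
$$e^s\ge4eu/\delta,\qquad s>2,\qquad m\ge2sd/\kappa. \tag{5}$$
Also $\kappa\le2(1-\alpha)^r\le2e^{-r\epsilon/2}$. If $\kappa\ge\epsilon$, this gives $e^{r\epsilon/2}\le2/\epsilon\le u\le e^{u\epsilon/2}$, and so $y\le r\le u\le e^s$. From here on we assume only that $y\le e^s$. Appendix A treats $y>e^s$.

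Theorem 1 gives $F\le(erm/d)^d(1+\kappa)^{-m}$. The right side decreases for $m\ge2d/\kappa$, so we may evaluate it at $m=2sd/\kappa$, where $rm/d=uy$. Using $\ln(1+\kappa)\ge\kappa-\kappa^2/2$, we get
$$F^{1/d}\le euy\,e^{-s(2-\kappa)}\le\frac\delta4\,y\,e^{-s(1-\kappa)}\le\frac\delta4\,y^\kappa .$$
Finally, $y^\kappa<4$, because
$$\kappa\ln y\le\kappa\sqrt y=\sqrt{\kappa r\epsilon}\le\sqrt{2r\epsilon\, e^{-r\epsilon/2}}\le\sqrt{4/e}<\ln4 .$$
Hence $F\le\delta^d\le\delta$. $\square$

### 3.2 Choosing a Bag Size

By Theorem 3, we want $\kappa/\epsilon$ to be large. Put $a=\alpha+\epsilon/2$. The mean value theorem gives $\kappa/\epsilon\ge r(1-a)^{r-1}$. We take
$$r=\lfloor1/a\rfloor,\qquad\text{so that}\qquad \frac1{r+1}<a\le\frac1r .$$
Then $\kappa/\epsilon\ge r(1-(r-1)a)\ge1$, so this bag size is covered by the proof above. Moreover, $x\mapsto rx(1-x)^{r-1}$ increases on $[0,1/r]$, and therefore
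$$\frac{a\kappa}\epsilon\ge ra(1-a)^{r-1}\ge\Big(\frac r{r+1}\Big)^r>\frac1e. \tag{6}$$

### 3.3 The Resulting Reduction Factor

Theorem 3 and Eq. (6) give an explicit saving for every target error.

**Corollary 1.** *With bags of size $\lfloor1/(\alpha+\epsilon/2)\rfloor$, any $m\ge e(\alpha+\epsilon/2)\,\tilde m_1$ bags suffice.*

The factor is at most $2e\alpha$, and it tends to $e\alpha$ as $\epsilon\to0$. It is below $1$ for all $\epsilon$ once $\alpha<1/(2e)\approx0.18$, whereas SST report a guaranteed saving for $\alpha<0.04$. As in SST, the baseline $\tilde m_1$ is the sample size given by the VC bound for single examples.

For comparison, we recover the SST factor. Let $w=-W_{-1}(-\ln2/(er))$, which by definition is the larger root of $we^{-w}=\ln2/(er)$. Taking $m=d_r$ in Eq. (3) gives $2^{d_r}\le(erd_r/d)^d$. Thus $x=d_r\ln2/d$ satisfies $xe^{-x}\ge\ln2/(er)$, so $x\le w$. This is their Theorem 3, and with Eq. (4) it yields their factor
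$$B=\frac{\epsilon}{\kappa}\cdot\frac w{\ln2}.$$
Their Corollary 2 is the limit of $B$ as $\epsilon\to0$ and $r\to-1/\ln(1-\alpha)$.

Our factor is smaller than $B$ for all $\alpha\le1/2$, all $\epsilon$, and all real $r\ge1$. Indeed,
$$\frac\epsilon\kappa\ \ge\ \frac1{r(1-\alpha)^{r-1}}\ \ge\ e(1-\alpha)\ln\frac1{1-\alpha}\ \ge\ e\alpha\ln2 .$$
The three steps use the mean value theorem, minimization over $r$, and concavity in $\alpha$ on $[0,1/2]$. Also $w>2$, since $\ln2/e<2e^{-2}$. Hence $B\ge e\alpha w>2e\alpha$. For $r$ of order $1/\alpha$, the extra factor $w$ grows like $\ln(1/\alpha)$.

## 4 Summary

We proved the label-complexity theorem of Sabato, Srebro and Tishby from Sauer's lemma and a count of the traces on the training sample. No second sample, symmetrization or concentration inequality was needed. Counting labelings of examples in place of labelings of bags removed the factor $d_r/d$, and showed that a fraction $e(\alpha+\epsilon/2)$ of the standard number of labels suffices. Like the original analysis, ours assumes a realizable target and a common positive rate.

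## A The Case Omitted From the Text

This case arises only when $\kappa<\epsilon$. It is not used in Theorem 2 or Corollary 1. We apply Lemma 1 to the examples inside negative bags. Treating these as correctly labeled examples goes back at least to Blum and Kalai (1998). Averaging over a binomial sample size is a standard step, used for instance by Rawal and Zhivotovskiy (2026).

*Proof of Theorem 3 when $y>e^s$.* Put
$$q=1-\alpha,\qquad\eta=\frac\epsilon{2q}\in(0,1],\qquad\beta=1-(1-\eta)^r,\qquad\gamma=1-(1+\eta)^{-r}.$$
Then $\kappa=2q^r\beta$ and $\beta\ge\eta$. Therefore $e^s<y\le r/q^{r-1}\le(2/q)^r$, which gives
$$q\,e^{s/r}\le2. \tag{7}$$

The binomial theorem gives $(1+\eta)^r+(1-\eta)^r\ge2+r(r-1)\eta^2$. Hence
$$(1+\eta)^r-1\ge r(r-1)\eta^2\ge(r-1)\big(1-(1-\eta^2)^r\big).$$
Dividing by $(1+\eta)^r$ yields $\gamma\ge(r-1)(\beta-\gamma)$, that is,
$$\gamma\ge(1-1/r)\,\beta. \tag{8}$$

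Now condition on the labels of the bags. The number $K$ of negative bags is binomial with parameters $m$ and $q^r$. These bags contain $rK$ independent examples drawn from $D$ conditioned on $c=0$, and $\hat h$ vanishes on all of them. If $\mathrm{err}(h)>\epsilon$, the set $\{h=1\}$ has measure at least $\eta$ under this conditional distribution. By Lemma 1 and Sauer's lemma, for every $t\in(0,1]$ the conditional failure probability is at most
$$(1+\eta)^{-rK}\sum_{i\le d}\binom{rK}i\ \le\ t^{-d}\Big(\frac{1+t}{1+\eta}\Big)^{rK}.$$

Choose $1+t=(1+\eta)^{1/s}$. Then $1\ge t\ge\ln(1+\eta)/s\ge\eta/(2s)=1/(2qu)$, and
$$\Big(\frac{1+t}{1+\eta}\Big)^r=(1-\gamma)^{1-1/s}\le1-(1-1/s)\gamma .$$
Averaging over $K$, with $\mathbb E[(1-x)^K]=(1-q^rx)^m\le e^{-mq^rx}$, gives
$$F\le(2qu)^d\exp\big(-mq^r(1-1/s)\gamma\big).$$
By Eq. (5), $mq^r\beta=m\kappa/2\ge sd$. Using Eqs. (8), (7) and (5) in turn, we conclude that
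$$F^{1/d}\le2qu\,e^{-(s-1)(1-1/r)}\le2qu\,e^{1+s/r-s}\le4eu\,e^{-s}\le\delta .$$
Hence $F\le\delta^d\le\delta$. $\square$
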